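# Normal marginals with prescribed polyhedral support: existence criteria and undecidability, with an application in toxicology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a finite system of linear inequalities $AX\le\Delta$ can be satisfied by standard normal variables $X_1,\dots,X_n$ with arbitrary dependence, and when their joint distribution can be absolutely continuous. Solutions exist for some $\Delta$ if and only if the cone $Ax\le0$ meets every facet of the cube $[-1,1]^n$. There is then a least such $\Delta$, above which absolutely continuous solutions exist, and for rational $A$ it can be computed to any accuracy. Exact existence is nevertheless undecidable. For rational systems in 1390 variables, no algorithm decides whether there is a solution. Nor does any algorithm decide whether there is an absolutely continuous solution, even among systems known to have a solution.

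## 1. Introduction and main results

Our starting point is a result of Björnham, Brännström and Persson [2].

**Proposition 1.1** ([2, Proposition 1.1]). *Let $a>0$. Standard normal variables $X,Y$ with $Y\le aX+\Delta$ exist exactly when $a=1$ and $\Delta\ge0$. When $a=1$ and $\Delta>0$, they can be chosen with a joint density.*

In [2] the variables are injury thresholds in a probit model, the inequality makes the injuries occur in the right order, and the density comes from an explicit copula. Several thresholds lead to several inequalities, and so to the general form of the question.

Call a random vector *marginally normal* if each coordinate is standard normal. It need not be jointly Gaussian. A *solution* of $AX\le\Delta$ is a marginally normal $X$ such that almost surely every coordinate of $AX$ is at most the number $\Delta$.

**Problem 1.2.** Given a nonzero $m\times n$ matrix $A$ and a number $\Delta$, determine whether $AX\le\Delta$ has a solution, and whether it has an absolutely continuous one.

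A common right hand side is no restriction for the second question. A polyhedron carrying an absolutely continuous distribution with mean zero has the origin in its interior, so it can be written as $Ax\le1$. By Sklar's theorem [9], the problem asks whether the image of this polyhedron under the coordinatewise normal distribution function supports an absolutely continuous copula.

We write $\gamma$, $\varphi$, $\Phi$ for the standard normal law, density and distribution function, and put $\Psi=1-\Phi$ and $\|A\|=\max_i\sum_j|A_{ij}|$. Probability spaces are enlarged by independent randomization when needed. The *critical constant* of $A$ is
$$\Delta_A=\inf\{\Delta: AX\le\Delta\text{ has a solution}\}.$$
It lies in $[0,\infty]$, because $E[AX]=0$. The first theorem extends Proposition 1.1 to all matrices.

**Theorem 1.3.** *Let $A$ be a nonzero real $m\times n$ matrix.*

1. *The system $AX\le\Delta$ has a solution if and only if $\Delta\ge\Delta_A$. It has an absolutely continuous solution if $\Delta>\Delta_A$.*
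2. *$\Delta_A<\infty$ if and only if the cone $\{x:Ax\le0\}$ meets each of the $2n$ facets of $[-1,1]^n$, and then*
$$\Delta_A\le\|A\|\,\Phi^{-1}\!\left(1-\tfrac1{2n}\right).\tag{1}$$
3. *$\Delta_A=0$ if and only if $AR=0$ for some correlation matrix $R$.*
4. *There is an algorithm which, for rational $A$, decides whether $\Delta_A$ is finite and, if so, computes it to any prescribed accuracy.*

For the row $A=(-a,1)$ with $a>0$, the condition in part 2 is $a=1$. The theorem leaves two things open: recognizing that $\Delta$ is exactly critical, and deciding whether a density exists there. Our main result shows that this gap contains Hilbert's tenth problem. Let $\mathbb N=\{0,1,2,\dots\}$.

**Theorem 1.4.** *There is an algorithm which assigns to every polynomial $p\in\mathbb Z[z_1,\dots,z_9]$ two rational matrices $A$ and $A'$, each with $1390$ columns, with the following properties.*

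1. *The system $AX\le1$ has a solution. It has an absolutely continuous solution if and only if $p$ has a zero in $\mathbb N^9$.*
2. *The system $A'X\le1$ has a solution if and only if $p$ has no zero in $\mathbb N^9$.*

**Corollary 1.5.** *For each fixed $n\ge1390$, both questions of Problem 1.2 are undecidable for rational data. The second remains undecidable for systems that are promised to have a solution. Moreover, the rational systems with no absolutely continuous solution do not form a recursively enumerable set.*

Thus no family of mechanically checkable certificates accounts for all obstructions to absolute continuity. We have not tried to minimize the number 1390, and we do not know what happens for small $n\ge3$.

Theorem 1.3 is proved in Section 2, and Theorem 1.4 at the end of Section 6. Section 3 expresses moment conditions by linear equations between normal variables, and Section 4 compares our methods with earlier ones. Section 5 contains the central step: the sign of any transport problem with normal marginals and an even, rational, piecewise linear cost is encoded by a single convex polyhedron. Section 7 returns to probit models.

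**Example 1.6.** Let $n\ge3$ and consider $X_i+X_j\le\Delta$ for $i\ne j$. Put $\rho=\Phi^{-1}(1-1/n)>0$. The events $\{X_i>\Delta/2\}$ are disjoint, so $\Delta_A\ge2\rho$.

Conversely, let $J$ and $U$ be independent and uniform on $\{1,\dots,n\}$ and $(0,1/n)$. Set $X_J=\Phi^{-1}(1-U)$ and $X_i=\Phi^{-1}((n-1)U)$ for $i\ne J$. This vector is marginally normal. Write $X_J=\rho+t$ with $t>0$. Strict log-concavity of $\Psi$ gives $(n-1)\Psi(t+\rho)<\Psi(t-\rho)$, so the other coordinates are less than $\rho-t$.

Hence $\Delta_A=\|A\|\Phi^{-1}(1-1/n)$, and (1) is asymptotically sharp as $n\to\infty$. The inequalities hold strictly, so Lemma 2.1 below gives a density even at $\Delta=\Delta_A$. In Proposition 1.1, by contrast, the critical value forces $X=Y$.

*Proof of Corollary 1.5.* By Matiyasevich's nine unknowns theorem [7], no algorithm decides whether an integer polynomial in nine variables has a zero in $\mathbb N^9$. The polynomials with a zero are recursively enumerable, so those without one are not. Apply Theorem 1.4, adding unconstrained coordinates if $n>1390$. ∎

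## 2. The critical constant

We use two standard devices, the checkerboard construction and monotone rearrangement.

**Lemma 2.1.** *If a marginally normal vector lies almost surely in an open set, then so does an absolutely continuous marginally normal vector.*

*Proof.* Partition the set into countably many half-open dyadic cubes. On each cube of positive probability, replace the conditional law by the product of its marginals. These marginals have densities, and the marginals of the whole law are unchanged. ∎

**Lemma 2.2.** *Let $Y$ be a random vector and $\delta\ge0$. Suppose that for all $i$, both signs and all $t\ge0$,*
$$\Psi(t+\delta)\le P(\pm Y_i>t)\le\Psi(t-\delta).\tag{2}$$
*Then there is a marginally normal $X$ with $|X-Y|_\infty\le\delta$.*

*Proof.* The distribution function $F_i$ of $Y_i$ satisfies $\Phi(t-\delta)\le F_i(t)\le\Phi(t+\delta)$ for all real $t$. Hence $|F_i^{-1}-\Phi^{-1}|\le\delta$. Write $Y_i=F_i^{-1}(U_i)$ with $U_i$ uniform on $(0,1)$, and take $X_i=\Phi^{-1}(U_i)$. ∎

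Integrating $\varphi(x+\delta)=e^{-\delta x-\delta^2/2}\varphi(x)$ over $x\ge t$ gives
$$\Psi(t+\delta)\le e^{-\delta t-\delta^2/2}\,\Psi(t),\qquad t\in\mathbb R,\ \delta\ge0.\tag{3}$$

*Proof of Theorem 1.3.* **Part 1.** The marginally normal laws form a weakly compact set and the constraints are closed, so a finite infimum $\Delta_A$ is attained. For $\Delta>\Delta_A$, apply Lemma 2.1 to the set where all inequalities are strict.

**Part 2.** Let $X$ be a solution for some $\Delta$, and fix an index $j$ and a sign $s$. For large $t$, (3) gives $P(sX_j>t)>P(|X|_\infty>t+1)$. So there is a point $x$ with $Ax\le\Delta$, $sx_j>t$ and $|x|_\infty\le t+1$. Any limit point $r^{j,s}$ of $x/t$ as $t\to\infty$ satisfies
$$Ar^{j,s}\le0,\qquad r^{j,s}_j=s,\qquad|r^{j,s}|_\infty\le1.\tag{4}$$

Conversely, suppose that vectors satisfying (4) exist, and put $\rho=\Phi^{-1}(1-1/(2n))$. Choose $(J,S)$ uniformly among the $2n$ pairs. Independently, let $T$ be a standard normal variable conditioned on $T>\rho$. Then $Y=(T-\rho)r^{J,S}$ satisfies $AY\le0$, and for $t\ge0$,
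$$\Psi(t+\rho)\le P(\pm Y_i>t)\le(2n-1)\Psi(t+\rho).$$
The ratio $\Psi(t-\rho)/\Psi(t+\rho)$ equals $2n-1$ at $t=0$ and is nondecreasing by log-concavity. So (2) holds with $\delta=\rho$, and Lemma 2.2 gives (1).

**Part 3.** If $AX\le0$, then $AX=0$ because $E[AX]=0$, and we take $R=E[XX^T]$. Conversely, if $AR=0$, take $X$ Gaussian with covariance $R$.

**Part 4.** Finiteness is decided by linear programming, using part 2. Assume $\Delta_A<\infty$ and let $0<\delta\le1$ be rational. Put $T=1+\delta^{-1}\log(3n)$ and choose a rational $\varepsilon$ with $0<\varepsilon\le\delta\varphi(T+1)$.

We claim that if $\Delta\ge0$ and a marginally normal $X$ violates $AX\le\Delta$ only on an event $B$ with $P(B)\le\varepsilon$, then $\Delta_A\le\Delta+\delta\|A\|$. Let $J$ be an independent uniform index. Put $Y=X$ off $B$ and $Y=|X_J|\,r^{J,\operatorname{sign}X_J}$ on $B$. Then $AY\le\Delta$, and for $t\ge0$,
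$$\max\{\Psi(t)-\varepsilon,\ \Psi(t)/n\}\le P(\pm Y_i>t)\le\min\{\Psi(t)+\varepsilon,\ 3\Psi(t)\}.$$
This implies (2), by the choice of $\varepsilon$ when $t\le T$ and by (3) when $t\ge T$. Lemma 2.2 proves the claim.

Let $g(\Delta)$ be the minimum of $E(\max_i(AX)_i-\Delta)^+$ over marginally normal $X$. Replacing $\gamma$ by a finitely supported rational law at $1$-Wasserstein distance $\varepsilon'$ changes this minimum by at most $n\|A\|\varepsilon'$, and turns it into a linear program. So for rational $\Delta$ we can always certify one of the statements $g(\Delta)>0$ and $g(\Delta)<\varepsilon\delta$.

The first statement implies $\Delta_A>\Delta$. By Markov's inequality and the claim, the second implies $\Delta_A\le\Delta+\delta+\delta\|A\|$. Try $\Delta=0,\delta,2\delta,\dots$ until the second is certified. This locates $\Delta_A$ in an interval of length $(2+\|A\|)\delta$. ∎

## 3. Linear equations for moment conditions

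If $Y+V$ and $Y-V$ are both standard normal, then $EV=0$. If the four variables $Y\pm V_1\pm V_2$ are standard normal, then $E[V_1V_2]=0$. The next lemma is a converse. The pointwise bound on $Y$ will be needed for absolute continuity.

**Lemma 3.1.** *For every $K\ge1$ there is a rational $\eta\in(0,1/2]$ with the following property. Let $k\in\{1,2\}$, let $V=(V_1,\dots,V_k)$ and $\Pi=V_1\cdots V_k$, and suppose that*
$$Ee^{|V|_1^2/K}\le K,\qquad P(V=0)\ge\tfrac14,\qquad E\Pi=0,\qquad E|\Pi|\ge1/K.$$
*If $k=2$, suppose also that $V$ and $-V$ have the same law. Let $G$ be standard normal and independent of $V$. Then there is a variable $Y$ with $|Y|\le|G|+2$ such that $Y+\eta\,s\cdot V$ is standard normal for every $s\in\{\pm1\}^k$.*

*Proof.* Let $U$ be uniform on $[-1,1]^k$ and independent of everything else. Let $\lambda_\pm$ be the law of $\eta\,U\cdot V$ under the probability measure $\Pi^\pm dP/E\Pi^\pm$. Let $\gamma_0$ be the centered normal law with standard deviation $4/5$.

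On $\{V\ne0\}$, let the conditional law of $Y$ given $V$ be
$$\gamma_0*\lambda_-\ \text{ if }\Pi>0,\qquad\gamma_0*\lambda_+\ \text{ if }\Pi\le0.$$
Put $\mu_s=P(Y+\eta\,s\cdot V\in\cdot\,;\,V\ne0)$. For smooth compactly supported $f$,
$$\sum_s s_1\cdots s_k\,f(y+\eta\,s\cdot v)=(2\eta)^kv_1\cdots v_k\,Ef^{(k)}(y+\eta\,U\cdot v).$$
Consequently
$$\sum_s s_1\cdots s_k\int f\,d\mu_s=(2\eta)^k\,(E\Pi^+-E\Pi^-)\int f^{(k)}\,d(\gamma_0*\lambda_+*\lambda_-)=0.$$
For $k=2$, symmetry also gives $\mu_s=\mu_{-s}$. In both cases all the $\mu_s$ equal one measure $\mu$.

We show that $\mu\le\gamma$ for small $\eta$. Completing the square shows that the translate of $\gamma_0$ by $a$ is at most $\frac54e^{2a^2}\gamma$. Since $E\Pi^\pm\ge1/(2K)$ and $|\Pi|\le2Ke^{|V|_1^2/(2K)}$, we have
$$\int e^{a^2/(2K\eta^2)}\,d\lambda_\pm(a)\le4K^3.$$
For $8K\eta^2\le1$, Jensen's inequality gives $\int e^{4a^2}d\lambda_\pm\le\kappa:=(4K^3)^{8K\eta^2}$, and
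$$\frac{d\mu}{d\gamma}\le\frac54\,\kappa\,E\big[e^{4\eta^2|V|_1^2};V\ne0\big]\le\frac54\,\kappa\Big(K^{4K\eta^2}-\frac14\Big).$$
The right hand side tends to $15/16$ as $\eta\to0$. Fix $\eta$, depending only on $K$, so that it is at most $1$ and $\kappa\le2$.

On $\{V=0\}$, give $Y$ the conditional law $(\gamma-\mu)/P(V=0)$. Then every $Y+\eta\,s\cdot V$ has law $\gamma$.

Each of the three conditional laws of $Y$ is at most $4\gamma$. Realize $Y$ by evaluating the conditional quantile function at $\Phi(G)$. By (3), $4\Psi(t+2)<\Psi(t)$ for $t\ge0$, which gives $|Y|\le|G|+2$. ∎

**Lemma 3.2.** *For every $K\ge1$ there is a rational $C>0$ such that each centered $W$ with $Ee^{W^2/K}\le K$ can be written as $C(\omega_1+\omega_2+\omega_3+\omega_4)$ with $\omega$ marginally normal.*

*Proof.* Let $S$ be a fair sign and $J$ uniform on $\{1,2,3,4\}$, with $W,S,J$ independent. Then $W=W_1+W_2$, where
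$$W_1=W1_{J\in\{1,2\}}+S1_{J\in\{2,3\}},\qquad W_2=W1_{J\in\{3,4\}}-S1_{J\in\{2,3\}}.$$
Each $W_i$ is centered, vanishes with probability at least $1/4$, and has $E|W_i|\ge1/4$. Lemma 3.1, with $k=1$ and a larger $K$, gives standard normal variables $Y_i\pm\eta W_i$. The four standard normal variables $\eta W_i\pm Y_i$ have sum $2\eta W$. ∎

**Lemma 3.3.** *There are a rational linear subspace $L\subset\mathbb R^{35}$ and rational numbers $\theta_1,\dots,\theta_{32}$ with sum zero that have the following properties. Points of $\mathbb R^{35}$ are written $y=(x,z,\nu,\xi)$, with $\xi\in\mathbb R^{32}$.*

1. *The following two forms vanish on $L$:*
$$q(y)=xz-x^2+2\nu^2-\sum_j\theta_j\xi_j^2,\qquad\ell(\xi)=\xi_1-\xi_2-\xi_3+\xi_4.$$
2. *Suppose that $X$ is standard normal, $|Z|\le1$, and $(X,Z)$ has the same law as $(-X,-Z)$. Let $G$ be standard normal and independent of $(X,Z)$. Then there are $N\in\{-1,0,1\}$ and a marginally normal $\xi$ such that $y=(X,Z,N,\xi)$ satisfies*
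$$y\in L,\qquad|y|_\infty\le5+|X|+|G|,\qquad E[2|N|-1]=-E[XZ].$$

*Proof.* Fix a small rational $\eta$, chosen below. Say that sixteen numbers *represent* a pair $(a,b)$ if they have the form
$$\xi_{ijst}=w_{ij}+\eta(sa_i+tb_j),\qquad i,j\in\{1,2\},\ \ s,t\in\{\pm1\},$$
for some $w_{ij},a_i,b_j$ with $a_1+a_2=a$ and $b_1+b_2=b$. This is a rational linear condition on $(a,b,\xi)$. It implies
$$\sum_{s,t}st\,\xi_{11st}=0,\qquad\sum_{i,j,s,t}st\,\xi_{ijst}^2=8\eta^2ab.$$

Let $L$ consist of the points at which the first sixteen coordinates of $\xi$ represent $(x+\nu,\ z-x+2\nu)$ and the last sixteen represent $(\nu,\ x+z)$. Since
$$(x+\nu)(z-x+2\nu)-\nu(x+z)=xz-x^2+2\nu^2,$$
part 1 holds, with $\theta_j=\pm1/(8\eta^2)$ and a suitable numbering of the coordinates.

For part 2, note that $|E[XZ]|\le\sqrt{2/\pi}<0.8$. Choose a symmetric $N\in\{-1,0,1\}$, independent of $(X,Z,G)$, with
$$EN^2=\tfrac12(1-E[XZ])\in[0.1,\,0.9].$$
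Let $(a,b)$ be either of the random pairs $(X+N,\,Z-X+2N)$ and $(N,\,X+Z)$. It is symmetric, $E[ab]=0$, and $|a|,|b|\le3+|X|$. Also $E|ab|$ is at least $E[((|X|-3)^+)^2]$ for the first pair and at least $0.1\,E(|X|-1)^+$ for the second.

Let $J,J'$ be uniform on $\{1,2\}$, independent of each other and of everything else. Put $a_i=a1_{J=i}$ and $b_j=b1_{J'=j}$. Each pair $V=(a_i,b_j)$ satisfies the hypotheses of Lemma 3.1 with an absolute constant $K$, and we take the corresponding $\eta$. That lemma supplies variables $w_{ij}$ for which every $\xi_{ijst}$ is standard normal and bounded in absolute value by $|G|+2+2\eta(3+|X|)\le5+|X|+|G|$. ∎

## 4. Comparison with other methods

Strassen [12] and Kellerer [8] characterize the existence of a distribution with given marginals on a closed set by inequalities for all test functions. Corollary 1.5 shows that their criterion cannot be reduced to a terminating test, even for normal marginals and convex polyhedra.

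Explicit answers are known for special sets. Ordered coordinates are treated in [1, 2, 3], with densities in [2, 3]. A single linear equation is the subject of joint mixability [13]. For uniform marginals, Côté and Wang [4] show that a closed convex subset of the square supports a copula when it touches all four sides, and that the analogous statement fails in higher dimensions. The condition in part 2 of Theorem 1.3 has the same form. It concerns the recession cone and is valid in every dimension.

Representations of subgaussian variables as sums of normal ones are due to Song [11] and to Hua, Song and Tudose [6]. The latter need only three summands, even for vectors, so Lemma 3.2 is not new. We included it because it follows quickly from Lemma 3.1. The additional ingredient required here is the second order statement, Lemma 3.3. Identities between powers of linear forms were used in [14] to obstruct the existence of uniform marginals.

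Generating the values of a polynomial by linear recursions along words, in order to apply Hilbert's tenth problem, is classical in the theory of weighted automata [10]. Section 6 uses this idea. Hatami and Norin [5] applied Hilbert's tenth problem to linear inequalities between graph densities. The particular difficulty of Problem 1.2 is that the support must be convex, unbounded and, if a density is to exist, of full dimension. The next section deals with this.

## 5. Polyhedra associated with piecewise linear costs

A *polyhedral function* is a maximum of finitely many rational affine functions. A *cost* is an even function $c:\mathbb R^d\to\mathbb R$, given as a difference of two polyhedral functions. Its *value* is
$$v(c)=\min\{Ec(X):X\text{ marginally normal}\}.$$
The minimum is attained, by weak compactness and uniform integrability.

**Theorem 5.1.** *For each $d\ge1$ there is an algorithm which assigns to every cost $c$ on $\mathbb R^d$ a rational matrix $A$ with $33d+37$ columns such that:*

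1. *$AX\le1$ has a solution if and only if $v(c)\le0$;*
2. *$AX\le1$ has an absolutely continuous solution if and only if $v(c)<0$.*

The concave part of $c$ is a minimum of bilinear expressions, and Lemma 3.3 converts their expectations into expectations of convex functions. To admit a density, the equations defining $L$ must then be relaxed. An error of size $\varepsilon$ changes $q(y)$ by about $\varepsilon|y|$, so no fixed penalty controls it in the tails. We therefore let the tolerance $\varepsilon$ also shrink the range of the bilinear minimization. This produces a penalty that grows at the required rate.

*Proof.* **Normalization.** Write $c=k_1-k_2$. Averaging over $x$ and $-x$ makes $k_1$ and $k_2$ even. After multiplying $c$ by a positive rational, all coefficients of their affine pieces, including the constant terms, have absolute value at most $1/6$.

Introduce one more coordinate $x_0$, so that $x\in\mathbb R^{d+1}$, and add $\frac12(1+|x|_1)$ to both functions. Then $c=k_1-k_2$ still holds, and
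$$\tfrac13(1+|x|_1)\le k_i(x)\le\tfrac23(1+|x|_1),\qquad k_2(x)=\max_{(z,\zeta)\in Q}(z\cdot x+\zeta).\tag{5}$$
Here $Q=[-\frac12,\frac12]\times Q'\subset[-1,1]^{d+2}$ is a rational polytope, whose first factor corresponds to $z_0$. We take it invariant under $(z,\zeta)\mapsto(-z,\zeta)$.

Since the quadratic form $q$ vanishes on $L$, there is an integer $M\ge1$ with
$$|q(y)|\le M\,|y|_\infty\operatorname{dist}_\infty(y,L),\qquad y\in\mathbb R^{35}.\tag{6}$$
Lemma 3.2 gives a constant $C$, depending only on $d$, that works for $W-EW$ whenever $|W|\le|X|_1+d+4$ for some marginally normal $X\in\mathbb R^{d+1}$.

**The polyhedron.** The *principal* coordinates are $x\in\mathbb R^{d+1}$, $\xi^0,\dots,\xi^d\in\mathbb R^{32}$ and $\omega\in\mathbb R^4$. There are $33d+37$ of them. The *auxiliary* coordinates are $z,\nu\in\mathbb R^{d+1}$ and $\zeta,\varepsilon,t\in\mathbb R$. Put $y^i=(x_i,z_i,\nu_i,\xi^i)$ and impose, for $i=0,\dots,d$,
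$$0\le\varepsilon\le1,\qquad(z,\zeta)\in(1-\varepsilon)Q,\qquad|\nu_i|\le1,\tag{7}$$
$$k_1(x)\le t,\qquad|y^i|_\infty\le16t,\qquad64(d+1)M\operatorname{dist}_\infty(y^i,L)\le\varepsilon,\tag{8}$$
$$t-\zeta+\sum_{i=0}^d(2|\nu_i|-1)\le C\sum_{j=1}^4\omega_j.\tag{9}$$
These conditions define a rational polyhedron. Let $P$ be its projection to the principal coordinates, computed by Fourier–Motzkin elimination.

Condition (7) involves only auxiliary coordinates. So a point satisfying (7), with strict inequalities in (8) and (9), projects to the interior of $P$. This applies to the point with $\varepsilon=t=1$ and all other coordinates zero. Hence $0$ is interior to $P$, and we can write $P=\{u:Au\le1\}$.

**Necessity.** Suppose that (7)–(9) hold. By (5), $k_2\ge k_1/2$, so
$$t-z\cdot x-\zeta\ \ge\ t-(1-\varepsilon)k_2(x)\ =\ c(x)+(t-k_1(x))+\varepsilon k_2(x)\ \ge\ c(x)+\tfrac12\varepsilon t.$$
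By (6) and (8), $\sum_i|q(y^i)|\le\frac14\varepsilon t$. Moreover,
$$2|\nu_i|\ \ge\ 2\nu_i^2\ =\ q(y^i)-x_iz_i+x_i^2+\sum_j\theta_j(\xi^i_j)^2.$$
Finally, $t\ge1/3$ and $|\ell(\xi^0)|\le4\operatorname{dist}_\infty(y^0,L)$, so (8) gives $\frac14\varepsilon t\ge|\ell(\xi^0)|$. Inserting these estimates in (9), we find that every point of $P$ satisfies
$$c(x)+|\ell(\xi^0)|\ \le\ C\sum_j\omega_j-\sum_i\Big(x_i^2-1+\sum_j\theta_j(\xi^i_j)^2\Big).$$
The right hand side has mean zero under every marginally normal law. A solution therefore gives $v(c)+E|\ell(\xi^0)|\le0$. If the solution has a density, then $E|\ell(\xi^0)|>0$, and so $v(c)<0$.

**Sufficiency.** Assume $v(c)\le0$, and let $(X_1,\dots,X_d)$ attain the value. Choose a maximizing vertex $(Z_1,\dots,Z_d,\zeta)\in Q'$ in (5), measurably. Multiply $X_1,\dots,X_d,Z_1,\dots,Z_d$ by a common independent fair sign. This preserves both optimality properties. Let $X_0$ be an independent standard normal variable, and put $Z_0=\frac12\operatorname{sign}X_0$.

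Fix a constant $\varepsilon\in[0,1]$. Replace $(Z,\zeta)$ by $(1-\varepsilon)(Z,\zeta)$ and put $t=k_1(X)+\varepsilon$. Apply Lemma 3.3 to each pair $(X_i,Z_i)$, using $G=X_0$ when $i\ge1$ and $G=X_1$ when $i=0$. This gives $\nu_i=N_i$ and marginally normal $\xi^i$ with
$$y^i\in L,\qquad|y^i|_\infty\le5(1+|X|_1)\le15t.$$
Thus (7) and (8) hold, and (8) holds strictly if $\varepsilon>0$.

Let $W$ be the left hand side of (9). Then $|W|\le|X|_1+d+4$ and
$$EW=E[t-\zeta-Z\cdot X]=v(c)+\varepsilon\,(1+Ek_2(X)).$$
Choose a marginally normal $\omega$ with $C\sum_j\omega_j=W-EW$. For $\varepsilon=0$, inequality (9) holds and we have a solution.

If $v(c)<0$, take $\varepsilon>0$ so small that $EW<0$. Then (8) and (9) hold strictly, so the principal coordinates lie in the interior of $P$. Lemma 2.1 gives an absolutely continuous solution. ∎

## 6. Costs associated with Diophantine equations

Fix $p\in\mathbb Z[z_1,\dots,z_9]$ and put $h=p^2-1$. Then $p$ has no zero in $\mathbb N^9$ if and only if $h\ge0$ on $\mathbb N^9$.

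Let $D$ bound the degree of $h$. Let $\nabla_jh(z)=h(z+e_j)-h(z)$, and for $\alpha\in\mathbb N^9$ put $h_\alpha=\nabla^\alpha h(0)\in\mathbb Z$. Let $H\ge1$ be an integer bound for all $|h_\alpha|$. We have $\nabla^\alpha h=0$ for $|\alpha|>D$, and
$$\nabla^\alpha h(z+e_j)=\nabla^\alpha h(z)+\nabla^{\alpha+e_j}h(z),\qquad h(z)=\sum_{|\alpha|\le D}h_\alpha\binom z\alpha.\tag{10}$$
In particular $|\nabla^\alpha h(z)|\le2^{|z|}H$ on $\mathbb N^9$.

Put $T_j(u)=(j+u)/10$ for $j=0,\dots,9$. For a word $w=j_1\dots j_l$ in the letters $1,\dots,9$, possibly empty, let $|w|=l$ and let $z(w)\in\mathbb N^9$ count the occurrences of each letter. The intervals
$$I_w=T_{j_1}\cdots T_{j_l}T_0[0,1]$$
have disjoint interiors and lengths $10^{-|w|-1}$. Let $u_w$ be the midpoint of $I_w$.

Write points of $\mathbb R^{40}$ as $(x,x')$, with twenty *input slots* $x_i$ and twenty *output slots* $x_i'$. Take a finite set of *species*, numbered $1,\dots,s$. A *particle* of the $a$-th species at *position* $u\in[0,1]$ is the number $2a+u$. A slot is *vacant* if it holds a number in $[0,1]$.

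A *rule* "inputs $\to$ outputs" lists particles whose positions are rational affine functions of a parameter $u\in[0,1]$. It stands for the set of points at which, for some $u$, the input and output slots hold the listed particles in any order, the other slots being vacant. This set is a finite union of rational polytopes. The *idle set* is $\{x=x'\}$.

A finite measure $m$ on $\mathbb R^{40}$ is *balanced* if the sum $m_{\rm in}$ of its input marginals equals the sum of its output marginals. To *use a rule with weight $\mu$* means to distribute $u$ according to the finite measure $\mu$, filling vacant slots with independent uniform variables on $[0,1]$. If the particles balance in a sum of such uses, then so do the vacancies, because the total masses agree.

**Lemma 6.1.** *Let $m$ be balanced with $m_{\rm in}\le\gamma$. Let $\bar m$ be its average over the permutations of the input slots and of the output slots. Then $\bar m$ can be completed to a marginally normal law by adding a measure on the idle set.*

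*Proof.* Every marginal of $\bar m$ is $m_{\rm in}/20$. Add the image of $\gamma-m_{\rm in}/20$ under $r\mapsto(r,\dots,r)$. ∎

The $\ell^1$ distance to a rational polyhedron is a polyhedral function, and
$$\min_ik_i=\sum_ik_i-\max_i\sum_{j\ne i}k_j.$$
So the even functions defined in the next two proofs are costs, computable from $p$.

**Proposition 6.2.** *One can compute a cost $c$ on $\mathbb R^{40}$ such that $v(c)=0$ if $h\ge0$ on $\mathbb N^9$, and $v(c)<0$ otherwise.*

*Proof.* Take one species for each $\alpha$ with $|\alpha|\le D$, and denote its particles by $[\alpha,u]$. Particles with $|\alpha|>D$ are omitted wherever they appear. The rules and their *prices* are as follows.

| | Rule | Price |
|---|---|---|
| (A1) | $\emptyset\to[0,u]$ | $0$ |
| (A2) | $20\,[\alpha,T_ju]\to[\alpha,u]+[\alpha+e_j,u]$, for $j=1,\dots,9$ | $0$ |
| (A3) | $[\alpha,1/20]\to\emptyset$ | $h_\alpha$ |

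The idle set has price $0$. With $S$ ranging over the rules and the idle set, put
$$c(y)=\min_S\big\{\operatorname{price}(S)+20H\operatorname{dist}_1(y,S\cup-S)\big\}.$$
This function is invariant under the slot permutations. It is nonpositive on the idle set, so $v(c)\le0$.

Define $f_\alpha$ on $[0,1]$ as follows. On $I_w$ it is the tent function that vanishes at the endpoints and equals $20^{-|w|}\nabla^\alpha h(z(w))$ at $u_w$. Elsewhere it is zero. The slopes of the tents are bounded by
$$20^{-|w|}\cdot2^{|w|}H\cdot2\cdot10^{|w|+1}=20H.$$
So $f_\alpha$ is $20H$-Lipschitz, being the pointwise limit of finite sums of disjoint tents, and it vanishes at $0$ and $1$. By (10),
$$20f_\alpha(T_ju)=f_\alpha(u)+f_{\alpha+e_j}(u)\quad(j=1,\dots,9),\qquad f_\alpha(1/20)=h_\alpha.$$

Let $f$ be the even function with $f([\alpha,u])=f_\alpha(u)$ that vanishes elsewhere on $[0,\infty)$. Put $g(x,x')=\sum_i(f(x_i)-f(x_i'))$. Then $g$ is even and $20H$-Lipschitz for the $\ell^1$ norm, and it has integral zero under every balanced measure. Moreover,
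$$\operatorname{price}-g=f_0(u)\ \text{ on (A1)},\qquad\operatorname{price}-g=0\ \text{ on (A2), (A3) and the idle set}.\tag{11}$$

If $h\ge0$ on $\mathbb N^9$, then $f_0\ge0$. By (11) and the Lipschitz bound, $c\ge g$ everywhere. Hence $v(c)=0$.

Suppose instead that $h(z(w))<0$ for some word $w$. Use (A1) with a unit mass at $u_w$. Whenever mass $r$ has been produced at a particle $[\alpha,u_{jw'}]$, consume it by using (A2) with mass $r/20$ at $u_{w'}$. Consume mass at $[\alpha,u_\emptyset]=[\alpha,1/20]$ by (A3). The words get shorter, so the process ends with a finite balanced measure $m$. By (11),
$$\int c\,dm\ \le\ \text{total price}\ =\ f_0(u_w)\ <\ 0.$$

Translate $m$ by $(r,\dots,r)$, with $r$ uniform on a short interval $[0,\delta]$. The measure stays balanced, the integral of $c$ stays negative, and $m_{\rm in}$ acquires a bounded density with compact support. A small positive multiple of $m$ now satisfies Lemma 6.1, which gives $v(c)<0$. ∎

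**Proposition 6.3.** *One can compute a cost $c'$ on $\mathbb R^{41}$ such that $v(c')=0$ if $h\ge0$ on $\mathbb N^9$, and $v(c')>0$ otherwise.*

*Proof.* Keep the species $\alpha$, and add one species for each integer $k$ with $|k|\le H$. Its particles $\langle k,u\rangle$ are called *tokens of value $k$*. The rules are:

- (B1) $\emptyset\to[0,T_0u]$.
- (B2) $20\,[\alpha,u]\to\langle h_\alpha,u\rangle+\sum_{j=1}^9\big([\alpha,T_ju]+[\alpha+e_j,T_ju]\big)$.
- (B3) All nonempty rules with at most two inputs and two outputs, all of them tokens at position $u$, whose total output value does not exceed their total input value.

Let $S_1$ be the set (B1), and let $S_2$ be the union of the other rules and the idle set. With $s$ the number of species, choose a rational $\delta>0$ such that $60H\delta\le\varphi(2s+1)$. Put
$$S=(\mathbb R\times S_1)\cup(\{r:|r|\ge\delta\}\times S_2),\qquad c'(y)=\operatorname{dist}_1(y,S\cup-S).$$
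Then $v(c')\ge0$, with equality if and only if $S\cup-S$ carries a marginally normal law.

Suppose that it does. Taking absolute values of all coordinates gives a law on $S$ with equal, atomless marginals. Assign each point measurably to one rule or to the idle set, giving priority to (B1). Let $\sigma$ be the resulting measure of the parameter $u$ for (B1), and $\mu_\alpha$ the one for (B2) with index $\alpha$. These measures are atomless. The mass $\kappa$ of $\sigma$ is at least $\gamma((-\delta,\delta))>0$.

Balance for the species $\alpha$ reads
$$20\mu_\alpha=1_{\alpha=0}\,(T_0)_*\sigma+\sum_{j=1}^9(T_j)_*(\mu_\alpha+\mu_{\alpha-e_j}),\tag{12}$$
where terms with a negative index are zero. Induction on $|w|$ and Pascal's rule give
$$\mu_\alpha(I_w)=\kappa\,20^{-|w|-1}\binom{z(w)}\alpha.\tag{13}$$
By (10), the total value of the tokens produced by (B2) at positions in $I_w$ is $\kappa\,20^{-|w|-1}h(z(w))$. Balance requires (B3) to remove exactly this value, and (B3) can only remove a nonnegative amount. Hence $h(z(w))\ge0$ for all $w$.

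Conversely, suppose that $h\ge0$ on $\mathbb N^9$. Put $\kappa=\gamma((-\delta,\delta))<\delta$, and let $\sigma$ be $\kappa$ times Lebesgue measure on $[0,1]$. Let $\mu_\alpha$ be uniform on each $I_w$, with the masses (13), and zero elsewhere. Use (B1) and (B2) with these weights. Then (12) holds. Since $\sum_\alpha\binom z\alpha\le2^{|z|}$, the density of $\sum_\alpha\mu_\alpha$ is at most $\kappa/2$.

At each position the tokens produced have nonnegative total value. Use (B3) to split them into tokens of values $\pm1$, cancel each $-1$ against a $+1$, and discard the remaining tokens of values $0$ and $1$. This takes at most $2H$ uses per original token.

We obtain a balanced measure $m$, in which the weights of all rules together have density at most $3H\kappa$. Every input slot is vacant or holds a particle at position $u$. So $m_{\rm in}$ has density at most $60H\kappa$ and is supported in $[0,2s+1]$. Thus $m_{\rm in}\le\gamma$, and Lemma 6.1 applies.

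In the resulting law, (B1) is used with probability $\kappa$. We may therefore adjoin a standard normal first coordinate that lies in $(-\delta,\delta)$ exactly when (B1) is used. This gives a marginally normal law on $S$. ∎

*Proof of Theorem 1.4.* Regard the cost $c$ of Proposition 6.2 as a function on $\mathbb R^{41}$ that ignores one coordinate. Apply Theorem 5.1 with $d=41$ to $c$ and to the cost $c'$ of Proposition 6.3. The resulting matrices $A$ and $A'$ have $33\cdot41+37=1390$ columns.

We always have $v(c)\le0$, with strict inequality exactly when $p$ has a zero in $\mathbb N^9$. We have $v(c')\le0$ exactly when $p$ has no such zero. The two assertions now follow from Theorem 5.1. ∎

## 7. Application to toxicological probit models

In the model of [2], an individual exposed to a concentration $c(\tau)$ has acquired injury $i$ by time $t$ if
$$X_i\le\alpha_i+\beta_il_i,\qquad l_i=\log\int_0^tc(\tau)^{n_i}\,d\tau.$$
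Here $\beta_i,n_i>0$, and the threshold $X_i$ is standard normal. The two-variable constraints in [2] force exact relations between the slopes $\beta_i$. With three thresholds, Theorem 1.3 gives inequalities instead.

**Theorem 7.1.** *Suppose that $n_3=\lambda n_1+(1-\lambda)n_2$ with $0<\lambda<1$. Put*
$$a_1=\frac\lambda{\beta_1},\quad a_2=\frac{1-\lambda}{\beta_2},\quad a_3=\frac1{\beta_3},\qquad\Delta=a_1\alpha_1+a_2\alpha_2-a_3\alpha_3.$$
*If*
$$a_1X_1+a_2X_2-a_3X_3\le\Delta,\tag{14}$$
*then, for every exposure, an individual with injury $3$ also has injury $1$ or injury $2$. Standard normal thresholds satisfying (14) exist if and only if $\Delta\ge0$ and each $a_i$ is at most the sum of the other two. In that case they can be chosen with a joint density if and only if $\Delta>0$.*

*Proof.* Put $\tau_i=(X_i-\alpha_i)/\beta_i$, so that injury $i$ means $\tau_i\le l_i$. Condition (14) says that $\lambda\tau_1+(1-\lambda)\tau_2\le\tau_3$. Hölder's inequality gives $l_3\le\lambda l_1+(1-\lambda)l_2$. Hence $\tau_3\le l_3$ is incompatible with having both $\tau_1>l_1$ and $\tau_2>l_2$.

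For $A=(a_1,a_2,-a_3)$, the condition in part 2 of Theorem 1.3 consists of the three triangle inequalities. This is the known condition for joint mixability of normal laws, cf. [13]. When it holds, there are unit vectors $v_i\in\mathbb R^2$ with $a_1v_1+a_2v_2=a_3v_3$. Their Gram matrix $R$ satisfies $AR=0$, so $\Delta_A=0$.

Part 1 of Theorem 1.3 now gives solutions for $\Delta\ge0$ and densities for $\Delta>0$. For $\Delta=0$, taking expectations forces equality in (14), so there is no density. ∎

## References

[1] S. Arnold, I. Molchanov and J. F. Ziegel. Bivariate distributions with ordered marginals. arXiv:1902.04299.

[2] O. Björnham, N. Brännström and L. Persson. Absolutely continuous copulas with prescribed support constructed by differential equations, with an application in toxicology. arXiv:1905.09306.

[3] C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Maximum entropy distribution of order statistics with given marginals. arXiv:1509.02019.

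[4] B. Côté and R. Wang. The upper copula capacity. arXiv:2611.25237.

[5] H. Hatami and S. Norin. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.* 24 (2011), 547–565.

[6] D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[7] J. P. Jones. Universal Diophantine equation. *J. Symbolic Logic* 47 (1982), 549–571.

[8] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67 (1984), 399–432.

[9] R. B. Nelsen. *An Introduction to Copulas.* Springer, 1999.

[10] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series.* Springer, 1978.

[11] A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342.

[12] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965), 423–439.

[13] B. Wang and R. Wang. Joint mixability. *Math. Oper. Res.* 41 (2016), 808–826.

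[14] B. Wang, R. Wang and Y. Wang. Compatible matrices of Spearman's rank correlation. arXiv:1810.03477.
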